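\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof of the inverse and norm formulas\\ for the pentadiagonal matrices of a clamped beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kurmanbek, Erlangga and Amanbek inverted the two pentadiagonal matrices that second-order finite differences produce for a beam with clamped-free or clamped-clamped ends. They showed that the inverses are entrywise positive, and computed or bounded their $p$-norms for $p\in\{1,2,\infty\}$. This paper gives a short, self-contained proof of these results. In both cases, every column of the inverse is obtained from one truncated cubic by cancelling its value and slope at the left end. In the clamped-clamped case, the row sums are the values of one quartic, and the proof evaluates no sums. It also gives the exact $1$- and $\infty$-norms for matrices of even order, where the original theorem gives an upper bound.
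\end{abstract}

\noindent\textbf{Keywords}. pentadiagonal matrices, explicit inverse, discrete Green's function, finite difference, beam equation

\section{Introduction}

Finite difference schemes for fourth-order boundary-value problems lead to pentadiagonal matrices that are Toeplitz except near the corners. The sign and size of the inverse control both the stability of such a scheme and the convergence of iterations built on it, so closed formulas for the inverse are of interest.

Hoskins and Ponzo~\cite{HP} found the inverse and its $\infty$-norm for the Toeplitz matrices of central differences of even order. Dow~\cite{Dow} gave an analytic procedure for inverting band Toeplitz matrices. For a different, compact discretization of the clamped beam, Ben-Artzi and Katriel~\cite{BK} obtained the inverse from cubic splines. The matrices studied here were inverted by Kurmanbek, Erlangga and Amanbek~\cite{KEA}, who also used the result for seven-diagonal matrices~\cite{KEA7}.

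These matrices come from the nonlinear beam equation
\begin{equation}\label{beam}
\phi''''=Ke^{-\phi}\quad\text{in }(0,1),\qquad K>0,
\end{equation}
with one of two sets of boundary conditions:
\begin{enumerate}
\item clamped-free: $\phi(0)=\phi'(0)=0$ and $\phi''(1)=\phi'''(1)=0$;
\item clamped-clamped: $\phi(0)=\phi'(0)=0$ and $\phi(1)=\phi'(1)=0$.
\end{enumerate}
On a grid of size $h$, equation \eqref{beam} becomes $A\boldsymbol u=h^4K\exp(-\boldsymbol u)$ with $A\in\mathbb R^{n\times n}$.

The main result of \cite{KEA}, Theorems 3.1 and 3.3 there, concerns the clamped-clamped matrix. It gives the entries of $A^{-1}$, shows that they are positive, and states that
\[
\|A^{-1}\|_p\le (n+1)^2\bigl((n+1)^2+8\bigr)/384,\qquad p\in\{1,2,\infty\},
\]
with equality when $n$ is odd and $p\in\{1,\infty\}$. The proof writes $A$ as a rank-two perturbation of the square of a tridiagonal matrix, applies the Sherman--Morrison formula, and multiplies three full matrices. It then adds up each row with power sums and differentiates the result to locate the maximum. The clamped-free inverse is verified separately, case by case.

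In this paper, we prove this result in full, together with its clamped-free counterpart \cite[Theorems 2.1 and 2.4]{KEA}, from one elementary lemma. A direct solution of the difference equation would fit two cubics to each column, subject to eight linear conditions. We avoid that computation as well. Because $x^3-x$ vanishes at three consecutive integers, the four matching conditions and the two conditions at the right end hold by construction. The remaining two are met with a pair of polynomials that serves for all columns. For the clamped-clamped norm, we write down the solution of $A\boldsymbol w=(1,\dots,1)^T$, so the entries never have to be added.

The tools are classical. The lemma is a discrete form of the usual construction of a Green's function from a fundamental solution and a Hermite basis. Truncated cubics of this kind belong to the theory of discrete splines \cite{MS,Lyche}, and reading the norm of a positive inverse from a constant right-hand side is a standard device. The contribution here is the short derivation that they give for these two matrices.

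Section~\ref{sec:CF} contains the lemma and the clamped-free case. Section~\ref{sec:CC} proves the main result, using only the lemma and the notation that precedes it. Section~\ref{sec:num} compares the exact norms with published numerical values, and Section~\ref{sec:end} concludes.

\section{The case of clamped-free boundary conditions}\label{sec:CF}

For a function $f$ on $\mathbb Z$, put
\[
Df(x)=\tfrac12\bigl(f(x+1)-f(x-1)\bigr),\qquad
\delta^2f(x)=f(x-1)-2f(x)+f(x+1).
\]
The operator $\delta^4=\delta^2\delta^2$ has the stencil $(1,-4,6,-4,1)$. It annihilates polynomials of degree at most three, and $\delta^4x^4=24$. We call $f$ \emph{clamped at $a$} if $f(a)=Df(a)=0$. We write $\boldsymbol f=(f(1),\dots,f(n))^T$, denote the $j$th unit vector by $\boldsymbol e_j$, and denote the entries of $A^{-1}$ by $a^{-1}_{ij}$.

Let $c(x)=(x^3-x)/6$. Then
\begin{equation}\label{diff}
Dx^2=2x,\qquad Dc(x)=x^2/2,\qquad \delta^2c(x)=x.
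\end{equation}
For an integer $j\ge1$, define $s_j(x)=c\bigl((j-x)_+\bigr)$, where $y_+=\max(y,0)$. Since $c$ vanishes at $-1$, $0$ and $1$, the two pieces of $s_j$ overlap:
\begin{equation}\label{overlap}
s_j(x)=c(j-x)\quad\text{for }x\le j+1,\qquad s_j(x)=0\quad\text{for }x\ge j-1.
\end{equation}

\begin{lemma}\label{lem}
Let $P$ and $Q$ be polynomials of degree at most three with
\begin{equation}\label{hermite}
P(0)=DQ(0)=1,\qquad DP(0)=Q(0)=0.
\end{equation}
Then, for $j\ge 1$, the function
\begin{equation}\label{green}
g_j=s_j+\tfrac12j^2\,Q-c(j)\,P
\end{equation}
is clamped at $0$, and $\delta^4g_j$ equals $1$ at $j$ and $0$ at every other integer.
\end{lemma}

\begin{proof}
By \eqref{diff} and \eqref{overlap}, we have $s_j(0)=c(j)$ and $Ds_j(0)=-j^2/2$, so $g_j$ is clamped at $0$. The same two formulas give $\delta^2s_j(x)=(j-x)_+$. Hence $\delta^4g_j=\delta^2(j-x)_+$, which is $1$ at $x=j$ and $0$ elsewhere.
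\end{proof}

In the rest of this section, $n\ge5$ and $h=1/n$, as in \cite{KEA}, and
\begin{equation}\label{ACF}
A=\begin{bmatrix}
7&-4&1&&&\\
-4&6&-4&1&&\\
&\ddots&\ddots&\ddots&\ddots&\\
&1&-4&6&-4&1\\
&&1&-4&5&-2\\
&&&2&-4&2
\end{bmatrix}\in\mathbb R^{n\times n}.
\end{equation}
Rows $3,\dots,n-2$ carry the full stencil of $\delta^4$. If $f$ is clamped at $0$, then $f(0)=0$ and $f(-1)=f(1)$, and therefore
\begin{equation}\label{rowsCF}
(A\boldsymbol f)_i=
\begin{cases}
\delta^4f(i),&i\le n-2,\\
\delta^4f(n-1)-\delta^2f(n),&i=n-1,\\
2\,\delta^2f(n-1),&i=n.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:CF}
Let $n\ge5$, and put $G_{ij}=G_{ji}=(3ij^2+j-j^3)/6$ for $1\le j\le i\le n$. The matrix \eqref{ACF} is invertible, with
\[
a^{-1}_{ij}=G_{ij}\quad(j<n),\qquad a^{-1}_{in}=\tfrac12G_{in}.
\]
In particular, $a^{-1}_{nn}=n(2n^2+1)/12$.
\end{theorem}

\begin{proof}
Take $P=1$ and $Q=x$ in Lemma~\ref{lem}. Then $\delta^2g_j(x)=(j-x)_+$, so \eqref{rowsCF} gives $A\boldsymbol g_j=\boldsymbol e_j$ for $j<n$ and $A\boldsymbol g_n=2\boldsymbol e_n$. By \eqref{overlap} and the expansion $c(j-i)=c(j)-\frac12ij^2+\frac12ji^2-c(i)$,
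\begin{equation}\label{twoforms}
g_j(i)=\tfrac12ij^2-c(j)\quad(i\ge j-1),\qquad
g_j(i)=\tfrac12ji^2-c(i)\quad(i\le j+1).
\end{equation}
Thus $g_j(i)=G_{ij}$.
\end{proof}

\begin{corollary}\label{cor:CF}
For the matrix \eqref{ACF}, every column of $A^{-1}$ is positive and strictly increasing. The same holds for every solution of $A\boldsymbol u=h^4K\exp(-\boldsymbol u)$.
\end{corollary}

\begin{proof}
We have $g_j(0)=0<j/2=g_j(1)$ and $\delta^2g_j\ge0$, so $g_j$ increases strictly for $x\ge0$. A solution $\boldsymbol u$ is a combination of the columns with positive coefficients.
\end{proof}

\begin{theorem}\label{thm:CFnorm}
For the matrix \eqref{ACF} with $n\ge5$,
\[
\|A^{-1}\|_1=\frac{n^4-n^2}{8},\qquad
\|A^{-1}\|_\infty=\frac{n^4+n^2}{8},\qquad
\|A^{-1}\|_2\le\frac{n^4}{8}.
\]
\end{theorem}

\begin{proof}
Let $S_j=\sum_{i=1}^nG_{ij}$. By Corollary~\ref{cor:CF} and the symmetry of $G$, these sums increase with $j$. Put $\sigma=\frac12\sum_{i=1}^ni^2=n(n+1)(2n+1)/12$. Since $c(i)=\binom{i+1}{3}$, the second formula in \eqref{twoforms} gives
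\[
S_{n-1}=(n-1)\sigma-\binom{n+2}{4}=\frac{n^4-n^2}{8},\qquad S_n=S_{n-1}+\sigma.
\]
The column sums of $A^{-1}$ are $S_1,\dots,S_{n-1},S_n/2$. The largest is $S_{n-1}$, because $\sigma/S_{n-1}=(4n+2)/(3n^2-3n)<1$. By Corollary~\ref{cor:CF}, the largest row sum is the last one, which equals $S_n-\frac12G_{nn}=S_{n-1}+n^2/4$. Finally, $\|A^{-1}\|_2^2\le\|A^{-1}\|_1\|A^{-1}\|_\infty$.
\end{proof}

\section{The case of clamped-clamped boundary conditions}\label{sec:CC}

Now let $n\ge2$, $N=n+1$ and $h=1/N$. The matrix is the Toeplitz matrix of $\delta^4$ with its first and last diagonal entries raised to $7$:
\begin{equation}\label{ACC}
A=\begin{bmatrix}
7&-4&1&&\\
-4&6&-4&\ddots&\\
1&\ddots&\ddots&\ddots&1\\
&\ddots&-4&6&-4\\
&&1&-4&7
\end{bmatrix}\in\mathbb R^{n\times n}.
\end{equation}
A function clamped at $0$ and $N$ satisfies $f(0)=f(N)=0$, $f(-1)=f(1)$ and $f(N+1)=f(N-1)$. For such a function,
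\begin{equation}\label{rowsCC}
(A\boldsymbol f)_i=\delta^4f(i),\qquad 1\le i\le n.
\end{equation}

\begin{theorem}\label{thm:CC}
For $n\ge2$, the matrix \eqref{ACC} is invertible, and $A^{-1}$ is symmetric with positive entries. For $i\ge j$, with $N=n+1$ and $\alpha=N-i$,
\begin{equation}\label{inverse}
a^{-1}_{ij}=\frac{j\alpha}{6N(N^2+2)}
\Bigl[3(1+N\alpha)\bigl(1+(i-j)j\bigr)+(j^2-1)(2\alpha^2+1)\Bigr].
\end{equation}
\end{theorem}

\begin{proof}
Write $\alpha=N-x$ and $d=N(N^2+2)$. As functions of $x$, both $\alpha^2$ and $\alpha^3-\alpha$ are clamped at $N$. Hence so are the cubics $P$ and $Q$ defined by
\begin{alignat*}{2}
d\,P&=3N\alpha^2-2(\alpha^3-\alpha)&&=\alpha\bigl[3(1+N\alpha)-(2\alpha^2+1)\bigr],\\
d\,Q&=(N^2-1)\alpha^2-N(\alpha^3-\alpha)&&=x\alpha(1+N\alpha).
\end{alignat*}
By \eqref{diff}, the pair $(f(0),Df(0))$ is $(N^2,-2N)$ for $f=\alpha^2$ and $(N^3-N,-3N^2)$ for $f=\alpha^3-\alpha$. It is therefore $(d,0)$ for $d\,P$ and $(0,d)$ for $d\,Q$, which is \eqref{hermite}.

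For $1\le j\le n$, let $g_j$ be given by Lemma~\ref{lem}. It is also clamped at $N$, because $s_j$ vanishes at $N-1$, $N$ and $N+1$. By \eqref{rowsCC}, $A\boldsymbol g_j=\boldsymbol e_j$. Thus $A$ is invertible and $a^{-1}_{ij}=g_j(i)$. For $i\ge j$ we have $s_j(i)=0$, so \eqref{green} reads
\[
6d\,a^{-1}_{ij}=3j^2\,i\alpha(1+N\alpha)-j(j^2-1)\,\alpha\bigl[3(1+N\alpha)-(2\alpha^2+1)\bigr].
\]
Collecting the multiples of $1+N\alpha$ gives \eqref{inverse}. In the bracket of \eqref{inverse}, the first term is positive and the second is nonnegative. The symmetry of $A$ covers the entries with $i<j$.
\end{proof}

Since $N^2+2=n^2+2n+3$, formula \eqref{inverse} is exactly that of \cite[Theorem 3.1]{KEA}. For the norms, we need only that the inverse is positive and symmetric.

\begin{theorem}\label{thm:CCnorm}
Let $A$ be the matrix \eqref{ACC} with $n\ge2$, and let $N=n+1$. Then
\[
\|A^{-1}\|_2\le\|A^{-1}\|_1=\|A^{-1}\|_\infty=
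\begin{cases}
N^2(N^2+8)/384,&n\text{ odd},\\[2pt]
(N^2-1)(N^2+7)/384,&n\text{ even}.
\end{cases}
\]
In particular, $\|A^{-1}\|_p\le N^2(N^2+8)/384$ for $p\in\{1,2,\infty\}$, with equality when $n$ is odd and $p\in\{1,\infty\}$.
\end{theorem}

\begin{proof}
Put $t(x)=x(N-x)$ and
\[
w=\frac{t(t+2)}{24}=\frac{(t+1)^2-1}{24}.
\]
Since $t(0)=0$ and $t(\pm1)+1=\pm N$, the function $w$ is clamped at $0$. Since $w(N-x)=w(x)$, it is also clamped at $N$. It is a quartic with leading term $x^4/24$, so \eqref{rowsCC} gives $A\boldsymbol w=(1,\dots,1)^T$. Hence $w(i)$ is the $i$th row sum of the positive matrix $A^{-1}$.

On $\{1,\dots,n\}$, the function $t$ is positive, with maximum $m=\lfloor N^2/4\rfloor$. Therefore
\begin{equation}\label{exact}
\|A^{-1}\|_\infty=m(m+2)/24,
\end{equation}
where $m=N^2/4$ for odd $n$ and $m=(N^2-1)/4$ for even $n$. By symmetry, $\|A^{-1}\|_1=\|A^{-1}\|_\infty$, and the bound for $p=2$ follows from $\|A^{-1}\|_2^2\le\|A^{-1}\|_1\|A^{-1}\|_\infty$.
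\end{proof}

This proves \cite[Theorem 3.3]{KEA}, and with it the weaker bound $N^4/32$ of \cite[Theorem 3.2]{KEA}.

The norms are applied in \cite{KEA} to the iteration $\boldsymbol u^{\ell}=h^4KA^{-1}\exp(-\boldsymbol u^{\ell-1})$. For either matrix, the iteration map takes values in the nonnegative orthant. On that orthant it is Lipschitz in the $p$-norm with constant $L_p=h^4K\|A^{-1}\|_p$, because $|e^{-a}-e^{-b}|\le|a-b|$ for $a,b\ge0$. By the contraction principle, the iteration converges whenever $L_p<1$. Theorems~\ref{thm:CFnorm} and~\ref{thm:CCnorm} thus guarantee convergence if $K(1-h^2)<8$ in the clamped-free case, and if $K(1+8h^2)<384$ in the clamped-clamped case.

\section{Numerical comparison}\label{sec:num}

Table~\ref{tab} evaluates \eqref{exact} at the five orders listed in \cite[Table 1]{KEA}. After rounding, the values agree with those computed there. For even $n$, Theorem~\ref{thm:CCnorm} also explains the small gap observed in \cite{KEA} between the $\infty$-norm and the bound $N^2(N^2+8)/384$: the gap is exactly $(2N^2+7)/384$.

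\begin{table}[ht]
\centering
\caption{The norm $\|A^{-1}\|_1=\|A^{-1}\|_\infty$ for the clamped-clamped matrix.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r|r|r|r}
\hline
$n$&$m$&Exact value \eqref{exact}&Computed in \cite{KEA}\\
\hline
49&625&$16{,}328+\frac18$&16,328\\
50&650&$17{,}658+\frac13$&17,658\\
99&2,500&260,625&260,625\\
100&2,550&271,150&271,150\\
150&5,700&1,354,225&1,354,225\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:end}

Both inverses of \cite{KEA} follow from the single formula \eqref{green}. The condition at the right end determines $P$ and $Q$, which are $1$ and $x$ for a free end and two cubics for a clamped end. In the clamped-clamped case, one quartic then gives the exact $1$- and $\infty$-norms of the inverse for every $n\ge2$. For the $2$-norm, the results remain upper bounds, as they are in \cite{KEA}.

\end{document}
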